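# A Short Proof of the Single-Round Bound for Collective Influence Maximization with an Awareness-to-Influence Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In collective influence maximization, an owner seeds several competing products in a social network so as to maximize their total weighted influence. Tsaras, Trimponias, Ntaflos and Papadias studied the problem under the Awareness-to-Influence (AtI) model. Their main theorem concerns one round of $(1-1/e)$-approximate best responses from empty seed sets: the round attains $\frac{e-1}{2e-1}$ of the optimum, minus an explicit divergence term. Their proof relies on monotonicity, submodularity, and a sequence of hybrids between the computed and the optimal solution. We replace all of this with one observation about a single user, after which the theorem is one chain of inequalities. The proof gives the sharpest form of their bound, for any approximation factor, player order and tie-breaking rule. It assumes only that awareness of a product arises from that product's own seeds, and that users adopt the most similar product they know. The same observation gives their price of anarchy bound.

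## 1 INTRODUCTION

Influence maximization (IM) asks for a small set of seed users from which a product spreads as widely as possible. In the *collective weighted* variant (CWIM) of Tsaras et al. [10], one owner promotes several competing products, each with its own seed budget. Under their AtI model, users first hear about products and then adopt the one that suits them best. For instance, a user who learns of three concerts on the same evening attends the nearest.

To compute seed sets, [10] treats the products as selfish players in a game called GCW, and lets each player move once. Theorem 3 of [10] bounds the quality of the outcome. If the players start with empty seed sets and play $(1-1/e)$-approximate best responses, then the outcome $\mathbb S$ and the optimum $\mathbb O$ satisfy

$$\sigma(\mathbb S)\ \ge\ \frac{e-1}{2e-1}\,\sigma(\mathbb O)-\frac{e\,\Delta(\mathbb S,\mathbb S)-(e-1)\,\Delta(\mathbb S,\mathbb O)}{2e-1}.\tag{1}$$

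Here $\sigma$ is the total influence, and the *divergence* $\Delta\ge0$ measures the utility that players take away from their predecessors. Inequality (1) is the sharpest form derived in [10].

Our proof looks at one user at a time. Consider the product that the user adopts in the optimum. Had this product played its optimal seed set when its turn came, it would by itself have made up everything that the user lacks at the end of the round. This observation leads to the following results:

- We give a self-contained proof of (1), with $1-1/e$ replaced by any factor $\alpha\in(0,1]$. The entire proof consists of Lemma 1 and the chain of inequalities in Theorem 2.
- From the same lemma we derive the price of anarchy bound of [10] in one line.
- As two complements, we show that (1) is tight for worst-case player orders and approximate responses, and that greedy responses with exact gains satisfy $\sigma(\mathbb S)\ge\frac12\sigma(\mathbb O)-\frac12\Delta(\mathbb S,\mathbb S)$ in the live edge models and tie-breaking rules of [10].

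Section 2 discusses earlier proofs. Section 3 defines the model and proves the key lemma, and Section 4 derives the two bounds. Section 5 treats greedy responses, and Section 6 concludes.

## 2 BACKGROUND AND RELATED WORK

Section 2.1 recalls the diffusion models, and Section 2.2 compares our argument with its closest predecessors.

### 2.1 Influence Maximization Background

Kempe et al. [6] studied IM under the *independent cascade* (IC) and *linear threshold* (LT) models. Both have a *live edge* description: one draws a random subgraph, called a possible world, and the product spreads to the nodes reachable from its seeds. The expected spread is then monotone and submodular, so greedy seed selection is within a factor $1-1/e$ of optimal [8]. Borodin et al. [1] introduced a competitive threshold model in which products spread separately and users decide afterwards. AtI [10] has the same two phases, with decisions made by maximum similarity.

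### 2.2 Related Work on Single-Round Bounds

Vetta [11] introduced utility games and bounded their price of anarchy, by what is now called a smoothness argument [9]. Mirrokni and Vetta [7] analyzed one round of best responses in *basic* utility games, where the divergence is zero. In that case the round is the locally greedy algorithm of Fisher et al. [4], whose analysis Goundan and Schulz [5] extended to approximate steps.

The only proof of (1) that we know is that of [10], which follows this line of work. It (i) proves that the welfare is monotone and submodular in the seeds, (ii) extends diminishing returns from single seeds to seed sets, (iii) bounds the optimum by its union with the computed solution, (iv) expands that union through a sequence of hybrid solutions, and (v) applies diminishing returns to each hybrid. The first two steps can be shortened by noting that a sum of maxima is submodular, but the last three are the standard argument itself and remain. Lemma 1 replaces all five, and it never merges two solutions.

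Closest in spirit are item-by-item arguments for combinatorial auctions, which charge each item to its optimal owner at the highest price seen so far. They appear in the greedy algorithm of Dobzinski et al. [2] for XOS bidders, and in the one-round analysis of Dütting and Kesselheim [3, Lemmas 3.3 and 3.4]. We use that charging idea with users in place of items. Their results do not directly give (1), because a bidder pays for an item that it takes from a rival, whereas a product in GCW collects the user's full weight. Our contribution is to show that, in AtI, the charging needs no bids or prices and suffices for the whole theorem, including both divergence terms.

## 3 PROBLEM AND MODEL DEFINITION

Let $V$ be a finite set of users and let $c_1,\dots,c_m$ be the products. Product $c_j$ has a budget $k_j$, and its similarity to user $v_i$ is the weight $w_{i,j}\in[0,1]$. A *strategy vector* $\mathbb S=(S_1,\dots,S_m)$ gives each product a seed set $S_j\subseteq V$. It is *feasible* if $|S_j|=k_j$ for all $j$. We write $\mathbb S\oplus T_j$ for $\mathbb S$ with its $j$-th seed set replaced by $T_j$. In particular, $\mathbb S\oplus\emptyset_j$ withdraws $c_j$.

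**CWIM problem:** find a feasible $\mathbb S$ that maximizes $\sigma(\mathbb S)$, the expected total similarity between users and the products they adopt.

### 3.1 Awareness-to-Influence Model

**Awareness phase:** A possible world $X$ is drawn from a distribution that does not depend on the seeds. The users in a set $A_j^X(S_j)\subseteq V$ become aware of $c_j$. This set does not depend on the seeds of other products, and $A_j^X(\emptyset)=\emptyset$.

In the IC and LT versions of AtI, $X$ specifies a set of live edges for each product, and $A_j^X(S_j)$ is the set reachable from $S_j$ along the live edges of $c_j$. The bounds of Sections 3 and 4 hold for arbitrary maps $A_j^X$ as above.

**Influence phase:** A user who is aware of at least one product adopts one of maximum similarity among them. Ties may be broken by any rule. The *value* of user $v_i$ is therefore

$$u_i^X(\mathbb S)=\max\{w_{i,j}: v_i\in A_j^X(S_j)\},\qquad\text{where }\max\emptyset=0.\tag{2}$$

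Table 1 defines the remaining quantities, all taken from [10]. Since each user adopts at most one product, $\sigma=\sum_j\sigma_j$.

**Table 1: Symbols**

| Symbol | Name | Definition |
|---|---|---|
| $\sigma(\mathbb S)$ | Social welfare | $\mathbb E\big[\sum_i u_i^X(\mathbb S)\big]$ |
| $\sigma_j(\mathbb S)$ | Utility of $c_j$ | $\mathbb E\big[\sum_{v_i\text{ adopts }c_j} w_{i,j}\big]$ |
| $\beta_j(\mathbb S)$ | Benefit of $c_j$ | $\sigma(\mathbb S)-\sigma(\mathbb S\oplus\emptyset_j)$ |
| $\delta_j(\mathbb S)$ | Divergence of $c_j$ | $\sigma_j(\mathbb S)-\beta_j(\mathbb S)$ |

### 3.2 Properties

Withdrawing $c_j$ lowers the value of each adopter $v_i$ of $c_j$ by at most $w_{i,j}$, and leaves all other values unchanged. Hence $\beta_j\le\sigma_j$, that is, $\delta_j\ge0$. The only other property we need is the following.

**Lemma 1.** *Let $\mathbb S$ and $\mathbb O$ be strategy vectors. For each $j$, let $\mathbb T^j$ be obtained from $\mathbb S$ by giving $c_j$ the seed set $O_j$ and withdrawing any number of other products, possibly none. Then*

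$$\sigma(\mathbb O)-\sigma(\mathbb S)\ \le\ \sum_{j=1}^m\beta_j(\mathbb T^j).$$

*Proof.* Fix a world $X$ and a user $v_i$. Write $u=u_i^X$ and $g_j=u(\mathbb T^j)-u(\mathbb T^j\oplus\emptyset_j)$. Withdrawing products only removes terms from the maximum (2), so $g_j\ge0$ and $u(\mathbb T^j\oplus\emptyset_j)\le u(\mathbb S)$ for every $j$.

Let $c_\ell$ be the product that $v_i$ adopts under $\mathbb O$. It has the same seeds in $\mathbb T^\ell$, so $v_i$ is aware of it there too, and $u(\mathbb T^\ell)\ge u(\mathbb O)$. (If $v_i$ adopts nothing, this inequality holds for any $\ell$.) Therefore

$$u(\mathbb O)-u(\mathbb S)\ \le\ g_\ell\ \le\ \sum_j g_j .$$

Sum over the users and take the expectation over $X$. □

## 4 GAME-THEORETIC FRAMEWORK

In GCW, player $c_j$ chooses $k_j$ seeds and receives utility $\sigma_j$.

**Definition 1.** *(Approximate best response) Let $\alpha\in(0,1]$. A set $S_j$ of size $k_j$ is an $\alpha$-best response to a strategy vector $\mathbb R$ if $\sigma_j(\mathbb R\oplus S_j)\ge\alpha\,\sigma_j(\mathbb R\oplus T_j)$ for every $T_j$ of size $k_j$. A vector $\mathbb S$ is a pure $\alpha$-Nash equilibrium if each $S_j$ is an $\alpha$-best response to $\mathbb S$.*

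The bounds of [10] are stated for $\alpha=1-1/e$. Keeping $\alpha$ general also covers the factor $1-1/e-\varepsilon$ of sampling-based responses. Sections 4.1 and 4.2 are independent of each other.

### 4.1 Price of Anarchy

**Theorem 1.** *In GCW, every pure $\alpha$-Nash equilibrium $\mathbb S$ and every feasible $\mathbb O$ satisfy $\sigma(\mathbb O)\le(1+1/\alpha)\,\sigma(\mathbb S)$.*

*Proof.* Lemma 1 with $\mathbb T^j=\mathbb S\oplus O_j$, together with $\beta_j\le\sigma_j$ and the equilibrium condition, gives

$$\sigma(\mathbb O)-\sigma(\mathbb S)\le\sum_j\sigma_j(\mathbb S\oplus O_j)\le\frac1\alpha\sum_j\sigma_j(\mathbb S)=\frac{\sigma(\mathbb S)}{\alpha}.\qquad\square$$

For $\alpha=1-1/e$ this is the bound of approximately $2.582$ in [10, Theorem 2].

### 4.2 Single-Round Error Bound

Number the players in the order in which they move, which is arbitrary. Let $\mathbb S^j=(S_1,\dots,S_j,\emptyset,\dots,\emptyset)$ be the state after $j$ moves, and let $\mathbb S=\mathbb S^m$. As in [10], the *total divergence* of a vector $\mathbb O$ along the round is

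$$\Delta(\mathbb S,\mathbb O)=\sum_{j=1}^m\delta_j(\mathbb S^{j-1}\oplus O_j)\ \ge\ 0 .$$

In particular, $\Delta(\mathbb S,\mathbb S)=\sum_j\delta_j(\mathbb S^j)$.

**Theorem 2.** *In GCW, suppose that the players start with empty seed sets and that each $S_j$ is an $\alpha$-best response to $\mathbb S^{j-1}$. Then, for every feasible $\mathbb O$,*

$$\sigma(\mathbb S)\ \ge\ \frac{\alpha}{1+\alpha}\,\sigma(\mathbb O)-\frac{\Delta(\mathbb S,\mathbb S)-\alpha\,\Delta(\mathbb S,\mathbb O)}{1+\alpha}.$$

*For $\alpha=1-1/e$ this is inequality (1).*

*Proof.* Since $\sigma_j=\beta_j+\delta_j$, we have

$$\sigma(\mathbb S)+\Delta(\mathbb S,\mathbb S)=\sum_j\sigma_j(\mathbb S^j)\ \ge\ \alpha\sum_j\sigma_j(\mathbb S^{j-1}\oplus O_j)\ \ge\ \alpha\big(\sigma(\mathbb O)-\sigma(\mathbb S)+\Delta(\mathbb S,\mathbb O)\big).\tag{3}$$

The equality holds because the benefits $\beta_j(\mathbb S^j)=\sigma(\mathbb S^j)-\sigma(\mathbb S^{j-1})$ add up to $\sigma(\mathbb S)$. The first inequality is Definition 1. The second is Lemma 1 with $\mathbb T^j=\mathbb S^{j-1}\oplus O_j$. Solving for $\sigma(\mathbb S)$ gives the claim. □

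**Corollary 1.** *Under the assumptions of Theorem 2, let $\sigma(\mathbb S)>0$ and $\rho=\Delta(\mathbb S,\mathbb S)/\sigma(\mathbb S)$. Then*

$$\sigma(\mathbb S)\ \ge\ \frac{\alpha}{1+\alpha+\rho}\,\sigma(\mathbb O).$$

*Proof.* In (3), drop $\Delta(\mathbb S,\mathbb O)\ge0$ and substitute $\Delta(\mathbb S,\mathbb S)=\rho\,\sigma(\mathbb S)$. □

For $\alpha=1-1/e$ the ratio is $\frac{e-1}{2e-1+e\rho}$, as in [10, Corollary 1]. This completes the proof of the results of [10] on a single round. The rest of the paper is supplementary.

The following example shows that the short argument loses nothing in the worst case. Fix $\alpha<1$, an integer $n\ge1$, and $0<\varepsilon\le(1-\alpha)/n$. Take isolated users $v_0,\dots,v_n$, so that a seed reaches only itself, and $n+1$ products with unit budgets. The nonzero weights are

$$w_{j,j}=1\ \text{ and }\ w_{0,j}=\alpha+j\varepsilon\quad(1\le j\le n),\qquad w_{0,n+1}=\alpha .$$

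Let every player seed $v_0$. These are $\alpha$-best responses: for $j\le n$, player $c_j$ earns $\alpha+j\varepsilon$ and could earn at most $1$, while $c_{n+1}$ earns $0$ whatever it does. Let $\mathbb O$ assign $v_j$ to $c_j$ for $j\le n$, and $v_0$ to $c_{n+1}$. Then $\sigma(\mathbb O)=n+\alpha$ and $\Delta(\mathbb S,\mathbb O)=0$. As $\varepsilon\to0$, we have $\sigma(\mathbb S)\to\alpha$ and $\Delta(\mathbb S,\mathbb S)\to(n-1)\alpha$, so Theorem 2 and Corollary 1 become equalities in the limit. Since $n$ is arbitrary, no constant ratio holds for all player orders without the divergence term.

## 5 GREEDY ALGORITHM

Theorem 2, like its counterpart in [10], takes approximate best responses as given. We now consider how they are computed. In this section, awareness is reachability along live edges, and a product reaches a user at a time equal to the length of a shortest live path from its seeds. We allow either tie-breaking rule used in [10]: a fixed priority among the products, or earliest awareness (with simultaneous arrivals settled by a fixed priority).

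Fix a world $X$ and the seeds of all products other than $c_j$. Let $W^X(T)$ be the set of users who adopt $c_j$ when its seed set is $T$. A user not held by a strictly more similar product adopts $c_j$ exactly when $c_j$ reaches it early enough, where the deadline (possibly unlimited, or impossible to meet) depends only on the other products. A seed set meets the deadline if and only if one of its seeds does. Hence

$$W^X(T)=\bigcup_{v\in T}W^X(\{v\}).\tag{4}$$

So the utility of $c_j$ is a weighted coverage function of its seeds.

A *greedy response* adds $k_j$ seeds one at a time, each maximizing the exact increase in utility. For a monotone submodular function that vanishes on the empty set, $k$ greedy steps attain at least $1-1/e$ of the best value of a $k$-element set [8]. Greedy responses therefore satisfy the hypothesis of Theorem 2 with $\alpha=1-1/e$.

One can also bypass [8] by applying the idea of Lemma 1 to single seeds, pairing optimal seeds with greedy steps as in [4].

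**Proposition 1.** *In the setting of this section, suppose that the players start with empty seed sets and each plays one greedy response. Then, for every feasible $\mathbb O$,*

$$\sigma(\mathbb S)\ \ge\ \tfrac12\,\sigma(\mathbb O)-\tfrac12\,\Delta(\mathbb S,\mathbb S).$$

*Proof.* Write $O_j=\{o_{j,1},\dots,o_{j,k_j}\}$. Let $\gamma_{j,t}$ be the increase in utility that $c_j$ would have obtained by adding $o_{j,t}$ at its $t$-th step. The greedy choice gains at least as much, so $\sum_t\gamma_{j,t}\le\sigma_j(\mathbb S^j)$. By (4), no user contributes a negative amount to any $\gamma_{j,t}$ in any world.

Fix a world $X$ and a user $v_i$ with $u_i^X(\mathbb O)>u_i^X(\mathbb S)$. Under $\mathbb O$, this user adopts some product $c_\ell$ and is reached from some seed $o_{\ell,t}$. Throughout the round, $v_i$ is aware only of products of similarity at most $u_i^X(\mathbb S)<w_{i,\ell}$. Adding $o_{\ell,t}$ would thus have won $v_i$ as a new adopter of $c_\ell$. So in this world $v_i$ contributes $w_{i,\ell}\ge u_i^X(\mathbb O)-u_i^X(\mathbb S)$ to $\gamma_{\ell,t}$. Summing over users, taking expectations, and using the equality in (3), we obtain

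$$\sigma(\mathbb O)-\sigma(\mathbb S)\le\sum_{j,t}\gamma_{j,t}\le\sum_j\sigma_j(\mathbb S^j)=\sigma(\mathbb S)+\Delta(\mathbb S,\mathbb S).\qquad\square$$

For greedy responses with exact gains, the ratio $\frac{e-1}{2e-1+e\rho}$ of Corollary 1 thus improves to $\frac1{2+\rho}$.

## 6 CONCLUSION

In the AtI model, the value of a user is determined by a single product. Charging each user to the product it adopts in the optimum proves both the single-round bound and the price of anarchy bound of [10] directly. Submodularity in the seeds helps in computing approximate best responses, but neither bound needs it once those responses are given. Our tight example uses an unfavorable player order, and it leaves open how large the divergence can be when the order is random.
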